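# Phase Transitions of the Integrated Square Error in Normal Deconvolution by Spectral Cut-Off

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine the limit laws of the centred integrated square error of the Hermite spectral cut-off estimator in normal deconvolution. Suppose that the observations have regular Gaussian-type tails with variance parameter $1<s^2<2$, and that the cut-off satisfies $N\sim c\log n$. For $c\le 1-1/(2s^2)$ the limit is weighted chi-squared. For larger $c$ the subsequential limits are quadratic forms in stable variables and, beyond $c=s^2/2$, in Poisson sums with a complex exponent. In these phases the error is smaller than its mean by a power of $n$. As a consequence, for certain normal target densities, deleting one observation improves the smallest attainable weighted mean integrated square error by a power of $n$. We also show that for standard normal data, Neyman's smooth statistic with $N\to\infty$ Hermite components is asymptotically chi-squared if and only if $N\le\frac12\log n+o((\log n)^{2/3})$.

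*Key words:* backward heat equation, deconvolution, Hermite polynomials, integrated square error, smooth test, spectral cut-off, stable law

## 1. Introduction

Consider an independent and identically distributed (i.i.d.) sample $X_1,\dots,X_n$ from a density $g$. For the usual estimators of $g$, the integrated square error (ISE) is asymptotically normal (Bickel & Rosenblatt, 1973; Hall, 1984), and its ratio to its mean, the MISE, tends to one (Marron & Härdle, 1986). The first fact calibrates goodness-of-fit tests. The second justifies choosing smoothing parameters by the MISE.

Holzmann & Boysen (2006) discovered that supersmooth noise changes this picture. For a deconvolution kernel estimator $\hat f$ with normal errors, under a second moment condition and a regularity condition on the kernel,

$$\frac{\int(\hat f-E\hat f)^2}{E\int(\hat f-E\hat f)^2}\xrightarrow{\mathcal L}\frac{Y_1^2+Y_2^2}{2}.\tag{1}$$

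Here and below, $Y_1,Y_2$ are independent standard normal. Van Es & Gugushvili (2008) obtained a corresponding result for the supremum distance. Holzmann & Boysen conjectured that non-normal limits also occur for regularized estimators in other severely ill-posed problems, such as the heat equation.

Three classical features survive in (1). The limit is a quadratic form in normal variables, it does not depend on the amount of smoothing, and the mean gives the correct order of magnitude. We show that all three can fail for the estimator based on the singular value decomposition.

We write the normal deconvolution model as

$$X_i=\rho Z_i+\sqrt{1-\rho^2}\,\epsilon_i,\qquad 0<\rho<1,\tag{2}$$

where $Z_i$ has density $f$ and is independent of $\epsilon_i$, which has the standard normal density $\varphi$. Any model with known normal errors takes this form after rescaling. With $\rho=\mathrm e^{-t}$, recovering $f$ means solving the Ornstein–Uhlenbeck heat equation $\partial_tu=\partial_x^2u+\partial_x(xu)$ backwards from a sample taken at time $t$.

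The Hermite polynomials $H_k$, orthonormal with respect to $\varphi$, satisfy

$$xH_k=\sqrt{k+1}\,H_{k+1}+\sqrt k\,H_{k-1},\qquad H_k'=\sqrt k\,H_{k-1},\qquad |H_k(x)|\le \mathrm e^{x^2/4},\tag{3}$$

and $H_k(-x)=(-1)^kH_k(x)$; see Szegő (1975), and Indritz (1961) for the inequality. We have $EH_k(X_1)=\rho^k\theta_k$ with $\theta_k=EH_k(Z_1)$. The spectral cut-off estimator (cf. Mair & Ruymgaart, 1996; Carrasco & Florens, 2011) is therefore

$$\hat f_N=\varphi\sum_{k=0}^N\rho^{-k}\bar H_k H_k,\qquad \bar H_k=\frac1n\sum_{i=1}^nH_k(X_i).\tag{4}$$

We study its centred error both in the natural weighted norm and without weight,

$$T_n=\int\frac{(\hat f_N-E\hat f_N)^2}{\varphi},\qquad \tilde T_n=\int(\hat f_N-E\hat f_N)^2.\tag{5}$$

If $\int f^2/\varphi<\infty$, then

$$\mathrm{ISE}(\hat f_N):=\int\frac{(\hat f_N-f)^2}{\varphi}=T_n+\sum_{k>N}\theta_k^2.\tag{6}$$

Suppose that the tails of $g$ resemble those of $N(0,s^2)$, in the sense of assumption 1 below, with $1<s^2<2$. Let $N\sim c\log n$ and put

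$$c_1=1-\frac1{2s^2},\qquad c_2=\frac{s^2}2,\qquad \beta=c_2\Big(1-\sqrt{1-c/c_2}\Big).\tag{7}$$

Our main result, proved in section 2, is that $T_n$ and $\tilde T_n$ undergo phase transitions at $c_1$ and $c_2$. Up to $c_1$ the limit is weighted chi-squared. Between $c_1$ and $c_2$, for cut-offs of fixed parity, it is a quadratic form in stable variables of index $1/\beta$. Beyond $c_2$ the exponent $\beta$ is complex, and we identify all subsequential limits. Section 2 also treats lighter tails and the case $f=\varphi$.

Section 3 draws two consequences. First, if the squared bias in (6) decays geometrically and the MISE-optimal cut-off lies beyond the first transition, then this cut-off does not give the best rate for the ISE. Moreover, the rate of the MISE itself is then improved by deleting a single observation. Secondly, we find how many Hermite components Neyman's (1937) test of the standard normal law can have before its chi-squared approximation fails.

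The closest earlier results come from probability theory. Transitions from normal to stable limits are known for the random energy model (Bovier *et al.*, 2002), for sums of random exponentials (Ben Arous *et al.*, 2005) and for power sums of growing order (Bogachev, 2006). Poisson sums with a complex exponent occur in the complex random energy model (Kabluchko & Klimovsky, 2014). We take from this literature the idea of comparing the sample maximum with the region that carries the variance. The additional difficulty here is that the summands are vectors of growing dimension, whose entries oscillate in one part of the sample range and grow monotonically in another.

## 2. Limit laws for the integrated square error

Write $X=X_1$, and let $m$ be the density of $V=X^2/2$. By (2), $m$ is positive and continuous on $(0,\infty)$.

**Assumption 1**

There are $0<s^2<2$ and $p\in[0,1]$ such that $m(y+u)/m(y)\to\mathrm e^{-u/s^2}$ as $y\to\infty$ for each $u\in\mathbb R$, and $g(x)/(g(x)+g(-x))\to p$ as $x\to\infty$.

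**Assumption 2**

As $n\to\infty$, the cut-off satisfies $N\to\infty$ and $N/\log n\to c\in[0,\infty]$.

Assumption 1 holds if $f$ is a finite normal mixture whose largest component variance $v$ is at most 2. Then $s^2=1+\rho^2(v-1)$. The restriction $s^2<2$ is automatic whenever (6) is finite. Indeed, then $E\mathrm e^{bZ_1^2}<\infty$ for $b<1/4$, and the inequality $X^2\le(1+\rho^2)(Z_1^2/2+\epsilon_1^2)$ gives $s^2\le1+\rho^2$.

Define $x_n$ by $nP(|X|>x_n)=1$, and put

$$\mathbf h(x)=(H_N(x),H_{N-1}(x))^\top,\qquad r(x)=|\mathbf h(x)|>0.$$

Our limit theorems specify constants $b_n$ and a random sequence $(W_j)_{j\ge0}$ for which

$$\frac{n^2\rho^{2N}}{b_n^2}\Big(T_n,\;2\pi\sqrt N\,\tilde T_n\Big)\xrightarrow{\mathcal L}\Big(\sum_{j\ge0}\rho^{2j}W_j^2,\;\Big|\sum_{j\ge0}(\mathrm i\rho)^jW_j\Big|^2\Big).\tag{8}$$

**Theorem 1**

*Let assumptions 1 and 2 hold with $s>1$, and define $c_1,c_2,\beta$ by (7).*

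*(i) If $c\le c_1$, then (8) holds with $b_n^2=nE[H_N(X)^2;|X|\le x_n]$ and*

$$W_j=(2s^2-1)^{-j/2}\big(\sqrt p\,Y_1+(-1)^j\sqrt{1-p}\,Y_2\big).$$

*(ii) Let $c_1<c<\infty$ and $q=\beta/\sqrt{cc_2}$. Consider a subsequence along which $N$ has constant parity and $\mathbf h(x_n)/r(x_n)\to\omega=(\omega_1,\omega_2)^\top$. For $c<c_2$ this convergence is automatic, with $\omega=(1,q)^\top/\sqrt{1+q^2}$. Then (8) holds with $b_n=r(x_n)$ and*

$$W_j=\int_0^\infty\psi_j\,\mathrm d\Pi_1+(-1)^{N+j}\int_0^\infty\psi_j\,\mathrm d\Pi_2.\tag{9}$$

*Here $\Pi_1,\Pi_2$ are independent compensated Poisson processes with rates $p$ and $1-p$, and*

$$\psi_j(t)=\begin{cases}\omega_1q^jt^{-\beta},&c<c_2,\\ \big(\omega_1+(\omega_2-\omega_1)(j-\beta\log t)\big)t^{-\beta},&c=c_2,\\ \Re(zq^jt^{-\beta}),&c>c_2,\end{cases}$$

*where $z\in\mathbb C$ is determined by $\Re z=\omega_1$ and $\Re(zq)=\omega_2$.*

*(iii) If $c=\infty$, then (8) holds with $b_n=r(x_n)$ and*

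$$W_j=\sum_{k\ge1}\Gamma_k^{-s^2/2}\cos(U_k-j\pi/2).$$

*Here the $\Gamma_k$ are the points of a unit rate Poisson process on $(0,\infty)$, and the $U_k$ are i.i.d. uniform on $(0,2\pi)$, independent of the $\Gamma_k$.*

The integrals in (9) exist because $1/2<\Re\beta<1$. For $c_1<c<c_2$, both components of the limit in (8) are multiples of

$$(\zeta_1+\zeta_2)^2+\rho^2q^2(\zeta_1-\zeta_2)^2,\qquad \zeta_1=\int t^{-\beta}\mathrm d\Pi_1,\quad\zeta_2=(-1)^N\int t^{-\beta}\mathrm d\Pi_2.\tag{10}$$

The variables $\zeta_1,\zeta_2$ are independent and stable. Their index $1/\beta$ decreases from 2 to $2/s^2$ as $c$ moves from $c_1$ to $c_2$. Throughout (ii) and (iii), the limit of the normalized $T_n$ has infinite mean.

The proof has three steps. We first reduce (8) to the joint behaviour of the last few empirical coefficients. Next we describe the corresponding polynomials by a two-dimensional differential equation, which remains valid at the turning point $x=2\sqrt N$. Finally we locate the observations that carry the variance and compare them with $x_n$. The letters $C$ and $a$ denote positive constants that may change from line to line.

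*Proof of theorem 1*

Put $S_{n,j}=\sum_{i=1}^n(H_{N-j}(X_i)-EH_{N-j}(X))$ for $0\le j\le N$, and $S_{n,j}=0$ for $j>N$.

**Lemma 1**

*Let $N\to\infty$. Suppose that the finite-dimensional distributions of $(S_{n,j}/b_n)_j$ converge to those of $(W_j)_j$, and that $E|S_{n,j}|\le C(1+j)b_n$. Then (8) holds.*

*Proof.* By orthonormality, $n^2\rho^{2N}T_n=\sum_j\rho^{2j}S_{n,j}^2$. The Fourier transform of $\varphi H_k$ is $(\mathrm it)^k\mathrm e^{-t^2/2}/\sqrt{k!}$, so Parseval's identity gives

$$2\pi\sqrt N\,n^2\rho^{2N}\tilde T_n=\sum_{j,l\le N}\rho^{j+l}\cos\Big(\frac{(j-l)\pi}2\Big)G_{jl}S_{n,j}S_{n,l},\qquad G_{jl}=\frac{\sqrt N\,\Gamma(N+\frac{1-j-l}2)}{\sqrt{(N-j)!(N-l)!}}.$$

For fixed $j,l$ we have $G_{jl}\to1$. Further, $G_{jl}^2\le G_{jj}G_{ll}$ by log-convexity of the Gamma function, and $G_{jj}^2\le CN/(N-j+1)\le C(1+j)$.

Let $D_J=\sum_{j\ge J}\rho^j(1+j)|S_{n,j}|/b_n$. After division by $b_n^2$, each quadratic form differs from its restriction to indices below $J$ by at most $CD_0D_J$. Now $ED_0\le C$, and $ED_J\to0$ as $J\to\infty$, uniformly in $n$. The same bounds hold for $(W_j)$ by Fatou's lemma. Let $n\to\infty$ and then $J\to\infty$. ∎

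For the second step, put $R(y)=r(\sqrt{2y})$ and

$$\gamma(t)=\tfrac12\Big(1-\sqrt{(1-2/t)_+}\Big),\qquad q(\kappa)=\frac{2\kappa}{1+\sqrt{1-4\kappa^2}}\quad(0\le\kappa\le\tfrac12).$$

The function $\gamma$ equals $1/2$ on $[0,2]$ and then decreases strictly to 0. For $\xi\in\mathbb R$ and $v\in\mathbb R^2$, define $\ell_j=\ell_j(\xi,v)$ by $\ell_0=v_1$, $\ell_1=v_2$ and $\ell_{j+1}=\xi\ell_j-\ell_{j-1}$. Let $\alpha(x)$ be a continuous polar angle of $\mathbf h(x)$.

Parts (b)–(d) of the next lemma are versions of classical asymptotics (Szegő, 1975; Van Assche, 1987). We include proofs because uniformity matters here.

**Lemma 2**

*The function $r$ is even and non-decreasing on $[0,\infty)$. The following statements hold, where limits refer to $N\to\infty$ with $j$ fixed.*

*(a) $|H_{N-j}(x)|\le(1+3j)r(x)$ for all $x$ and all $0\le j\le N$.*

*(b) $H_{N-j}(x)=\ell_j(x/\sqrt N,\mathbf h(x))+o(r(x))$, uniformly for $|x|\le C\sqrt N$.*

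*(c) Uniformly for $x\ge2\sqrt N$, we have $H_N(x)>0$ and $H_{N-j}(x)/H_N(x)=q(\sqrt N/x)^j+o(1)$. Uniformly for $y\ge2N$, we have $(\log R)'(y)=\gamma(y/N)+o(1)$.*

*(d) We have $r(0)^2\sim\sqrt{2/(\pi N)}$, and $r(x)^2=r(0)^2\exp(x^2/2+O(|x|/\sqrt N))$ for $|x|\le\sqrt N$. If $x=o(\sqrt N)$, then $H_{N-j}(x)=r(x)(\cos(\alpha(x)-j\pi/2)+o(1))$. On intervals $I$ of such points with $\sqrt N|I|\to\infty$, the angle $\alpha \bmod 2\pi$ is asymptotically uniform under normalized Lebesgue measure.*

*(e) For each $\delta>0$ there is a $C$ such that, for all large $N$ and all $0\le y\le y'$,*

$$\Big|\log\frac{R(y')}{R(y)}-\int_y^{y'}\gamma(u/N)\,\mathrm du\Big|\le C+\delta(y'-y).$$

*Proof.* For $x>0$, $y=x^2/2$ and $\kappa=\sqrt N/x$, (3) gives

$$\frac{\mathrm d\mathbf h}{\mathrm dy}=A(\kappa)\mathbf h,\qquad A(\kappa)=\begin{pmatrix}0&\kappa\\-\kappa&1\end{pmatrix},\qquad(\log R)'=\frac{H_{N-1}^2}{r^2}\ge0.\tag{11}$$

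For $K_k=\sum_{l<k}H_l^2$, the Christoffel–Darboux formula and (3) give

$$K_k=k(H_k^2+H_{k-1}^2)-\sqrt k\,xH_kH_{k-1},\qquad(K_k\varphi)'=-\sqrt k\,H_kH_{k-1}\varphi.\tag{12}$$

We start with (c). The ratios $q_k=H_{k-1}/H_k$ satisfy $q_0=0$ and $q_{k+1}=\sqrt{k+1}/(x-\sqrt k\,q_k)$. By induction, $0<q_k\le1$ whenever $k\ge1$ and $x\ge2\sqrt k$.

Take any subsequence along which $\sqrt N/x\to\kappa\in[0,1/2]$ and $q_{N-j}\to u_j$ for every $j$. Then $u_j=F(u_{j+1})$ with $F(u)=\kappa/(1-\kappa u)$. The map $F$ is non-decreasing, maps $[0,1]$ into itself, and has the single fixed point $q(\kappa)$ there. Its iterates starting from 0 and from 1 both converge to this point, so $u_j=q(\kappa)$. This proves the first claim. The second follows from (11), since $q(\kappa)^2/(1+q(\kappa)^2)=\kappa q(\kappa)=\gamma(y/N)$ for $\kappa=\sqrt{N/(2y)}$.

For (a), let $1\le k\le N$. If $|x|\ge2\sqrt k$, we have just seen that $|H_{k-1}|\le|H_k|$. Otherwise (12) gives

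$$k(|H_k|-|H_{k-1}|)^2\le K_k\le K_N\le2Nr^2.$$

In both cases $|H_{k-1}|\le|H_k|+\sqrt{2N/k}\,r$. Now sum over $N-j<k\le N$, using $\sum k^{-1/2}\le2j/\sqrt N$.

Part (b) follows by induction on $j$ from the recurrence in (3).

For (d), the value of $r(0)$ follows from $H_{2k}(0)^2=\binom{2k}k4^{-k}$ and $H_{2k+1}(0)=0$. For $|x|\le\sqrt N$, (12) shows that

$$\Big|\frac{K_N}{Nr^2}-1\Big|\le\frac{|x|}{2\sqrt N},\qquad|(\log K_N\varphi)'|\le\frac1{\sqrt N}.$$

This gives the formula for $r(x)$. The cosine formula is (b) with $x/\sqrt N\to0$. By (3), $\alpha'=-\sqrt N+xH_NH_{N-1}/r^2$, so $-\alpha'/\sqrt N=1+o(1)$ on $I$. Hence, for each integer $k\ne0$,

$$\int_I\mathrm e^{\mathrm ik\alpha}\,\mathrm dx=-N^{-1/2}\int_I\mathrm e^{\mathrm ik\alpha}\alpha'\,\mathrm dx+o(|I|)=o(|I|).$$

It suffices to prove (e) separately on $[0,N/2]$, $[N/2,2N]$ and $[2N,\infty)$. The first range is covered by (d) and the last by (c).

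In the middle range, $1/2\le\kappa\le1$ and $|\mathrm d\kappa/\mathrm dy|\le1/N$. The vector $w=\mathrm e^{-y/2}\mathbf h$ solves $w'=Mw$, where $M=A(\kappa)-\mathrm{Id}/2$. Since $M^2=-(\kappa^2-1/4)\mathrm{Id}$ and $\|M\|\le2$, we have $\|\mathrm e^{uM}\|\le1+2|u|$ for fixed $\kappa$.

Fix $L$. By Gronwall's inequality, for large $N$ the solution operator over any interval of length at most $L$, in either direction, has norm at most $2+2L$. Between $y$ and $y'$, $\log|w|$ therefore changes by at most $(1+(y'-y)/L)\log(2+2L)$. Choose $L$ so that $\log(2+2L)\le\delta L$. ∎

*Proof of theorem 1 continued*

Put $y_n=x_n^2/2$. The function $m\circ\log$ is regularly varying. The uniform convergence theorem, Karamata's theorem and Potter's bounds (Bingham *et al.*, 1987, chapter 1) give

$$y_n\sim s^2\log n,\qquad n\,m(y_n+u)\to s^{-2}\mathrm e^{-u/s^2}\quad\text{locally uniformly in }u,\tag{13}$$

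and, for each $\delta>0$,

$$\Big|\log\frac{m(y')}{m(y)}+\frac{y'-y}{s^2}\Big|\le C+\delta(y'-y),\qquad1\le y\le y'.\tag{14}$$

As $\gamma\le1/2<1/s^2$, these relations and lemma 2(e) imply

$$nE[r(X);V>y_n+L]\le C\mathrm e^{-aL}r(x_n),\qquad L\ge0.\tag{15}$$

Let $\sigma_n^2=nE[r(X)^2;V\le y_n]$. Splitting the summands at $x_n$ and using lemma 2(a), we get

$$E|S_{n,j}|\le C(1+j)(\sigma_n+r(x_n)).\tag{16}$$

Next put $\Lambda(t)=\int_0^t(2\gamma(u)-s^{-2})\,\mathrm du$. By lemma 2(d), (e) and (14),

$$\log\big(R(y)^2m(y)\big)=N\Lambda(y/N)+o(N+y)\quad\text{uniformly in }y\ge1.\tag{17}$$

The range $y<1$ may be ignored in our upper bounds. By monotonicity of $R$, it contributes at most a constant times as much to $Er(X)^2$ as the range $[1,2]$.

Since $s>1$, the function $\Lambda$ increases strictly up to $t^*=s^2/c_1>2$, where $2\gamma(t^*)=s^{-2}$. It decreases strictly afterwards, and $\Lambda(t)/t\to-s^{-2}$. Thus the variance is carried by $V\approx Nt^*$, whereas the sample ends near $y_n$, with $y_n/N\to s^2/c$.

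*Case (i).* Here $\lim y_n/N\ge t^*$. By (17), the measure $R^2m\,\mathrm dy$ on $[0,y_n]$ has mass

$$\sigma_n^2/n=\exp(N\Lambda(t^*)+o(N))\to\infty.$$

For each $\varepsilon>0$, its part outside $\{|y/N-t^*|\le\varepsilon\}$ is exponentially smaller.

At $y=Nt^*$ the ratio in lemma 2(c) equals $q_*=(2s^2-1)^{-1/2}$. Also $P(X>0\mid V=y)\to p$. Lemma 2(a) and (c) therefore give

$$\frac n{\sigma_n^2}E[H_{N-j}(X)H_{N-l}(X);V\le y_n]\to\frac{q_*^{j+l}\big(p+(-1)^{j+l}(1-p)\big)}{1+q_*^2}.$$

In particular $b_n^2\sim\sigma_n^2/(1+q_*^2)$. Centring does not affect this limit, because $Er(X)\le\sqrt2\,E\mathrm e^{V/2}<\infty$ by (3).

For fixed $L$, lemma 2(c) shows that $(\log R^2)'\le s^{-2}+o(1)$ on $[y_n-L,y_n]$. Together with (13), this gives $\liminf\sigma_n^2/r(x_n)^2\ge L/s^2$. As $L$ is arbitrary, $r(x_n)=o(b_n)$.

By (15), the centred contribution to $S_{n,j}$ of the observations with $|X_i|>x_n$ is thus $o_P(b_n)$. The remaining summands are uniformly $o(b_n)$, so the Lindeberg–Feller theorem applies to them. Now (16) and lemma 1 prove (i).

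*Cases (ii) and (iii).* Here $\lim y_n/N<t^*$, so $2\gamma(y/N)-s^{-2}$ is bounded below by a positive constant on $[0,y_n]$. Lemma 2(e), (13) and (14) give

$$nR(y)^2m(y)\le Cr(x_n)^2\mathrm e^{-a(y_n-y)},\qquad1\le y\le y_n.$$

Hence, for each $L\ge0$ and all large $n$,

$$nE[r(X)^2;V\le y_n-L]\le C\mathrm e^{-aL}r(x_n)^2.\tag{18}$$

In particular $\sigma_n=O(r(x_n))$, and (16) supplies the moment bound in lemma 1.

By (15) and (18), the observations with $|X_i^2/2-y_n|>L$ make a centred contribution to $S_{n,j}/r(x_n)$ whose $L_1$ norm is at most $C(1+j)\mathrm e^{-aL}$. It remains to find the limit of the other terms for fixed $L$, and then to let $L\to\infty$.

Write $V=y_n+u$ and $t=\mathrm e^{-u/s^2}$. On $\{|u|\le L\}$, (13) shows that $n$ times the law of $(t,\operatorname{sign}X)$ converges in total variation to $\mathrm dt\otimes(p\delta_1+(1-p)\delta_{-1})$.

If $c<\infty$, then $\sqrt N/|X|\to\kappa=\frac12\sqrt{c/c_2}$ uniformly on this set. By (11) and continuous dependence on the coefficients,

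$$\frac{\mathbf h(|X|)}{r(x_n)}\to\mathrm e^{uA(\kappa)}\omega=t^{-B}\omega,\qquad B=\begin{pmatrix}0&\sqrt{cc_2}\\-\sqrt{cc_2}&2c_2\end{pmatrix}.$$

By lemma 2(b), $H_{N-j}(X)/r(x_n)$ converges uniformly to $(\operatorname{sign}X)^{N+j}\ell_j(1/\kappa,t^{-B}\omega)$. Taking characteristic functions, we see that the centred sums converge jointly to the corresponding compensated Poisson integrals. Letting $L\to\infty$ gives (9), with $\psi_j(t)=\ell_j(1/\kappa,t^{-B}\omega)$.

To evaluate $\psi_j$, note that $(1,q)^\top$ is an eigenvector of $B$ with eigenvalue $\beta$. Since $q+1/q=1/\kappa$, we also have $\ell_j(1/\kappa,(1,q)^\top)=q^j$.

- If $c<c_2$, then $q=q(\kappa)$, and lemma 2(c) shows that $\omega=(1,q)^\top/\sqrt{1+q^2}$.
- If $c>c_2$, then $q$ is not real and $\omega=\Re(z(1,q)^\top)$.
- If $c=c_2$, then $B-\beta\,\mathrm{Id}$ has square zero and maps $\omega$ to $\beta(\omega_2-\omega_1)(1,1)^\top$, while $\ell_j(2,v)=v_1+j(v_2-v_1)$.

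These facts give the three formulas in (ii).

If $c=\infty$, then $x_n=o(\sqrt N)$. Intervals of fixed length in $u$ correspond to intervals in $x$ whose length is of order $1/x_n$, so lemma 2(d) applies. It shows that

$$H_{N-j}(X)/r(x_n)=t^{-s^2/2}\cos(\alpha(X)-j\pi/2)+o(1),$$

and that $n$ times the law of $(t,\alpha(X)\bmod2\pi)$ on $\{|u|\le L\}$ converges weakly to the product of $\mathrm dt$ and the uniform law. The same Poisson limit argument, in which the compensator now vanishes, proves (iii). ∎

When the tails are lighter, the limit remains a Gaussian quadratic form. For $f=\varphi$ there is nevertheless a phase transition.

**Theorem 2**

*(i) If $E(|X|\mathrm e^{X^2/2})<\infty$, then for every sequence $N\to\infty$, (8) holds with*

$$b_n^2=\frac{nE\mathrm e^{X^2/2}}{\sqrt{2\pi N}},\qquad W_j=Y_1\cos(j\pi/2)+Y_2\sin(j\pi/2).$$

*(ii) Let $f=\varphi$ and let assumption 2 hold. If $c<\infty$, then (8) holds with $b_n^2=n$ and a centred Gaussian sequence satisfying*

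$$EW_jW_l=\frac1\pi\int_0^\pi\cos((j-l)u)\,1\{2c\cos^2u\le1\}\,\mathrm du.\tag{19}$$

*If $c=\infty$, then (8) holds with $b_n^2=nx_n/(\pi\sqrt N)$ and $(W_j)$ as in (i).*

*Proof of theorem 2.* (i) Use lemma 2(d) for $|x|\le\sqrt N$ and (3) elsewhere. This gives

$$r(x)^2\le Cr(0)^2(1+|x|)\mathrm e^{x^2/2}.$$

Since $X$ has a density, lemma 2(d) also shows that the variables $H_{N-j}(X)/r(0)$ converge jointly in law to $\mathrm e^{X^2/4}\cos(U-j\pi/2)$, with $U$ uniform and independent of $X$. Their squares are uniformly integrable. Hence their means and covariances converge and the Lindeberg condition holds. The moment bound in lemma 1 follows from lemma 2(a).

(ii) Assumption 1 holds with $s=1$, so (15) and (16) are available. Since $\varphi(x_n)\sim x_n/(2n)$, we have $r(x_n)^2=O(n/x_n)$ by (3). If $c=\infty$, lemma 2(d) improves this to $O(n/(x_n\sqrt N))$. In both cases $r(x_n)=o(b_n)$.

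As $EH_k(X)=0$ for $k\ge1$, the truncated means are $O(r(x_n)/n)$ by (15). As in case (i) of theorem 1, it only remains to evaluate

$$I_{jl}=\int_{-x_n}^{x_n}H_{N-j}H_{N-l}\,\varphi.$$

For $c=\infty$, lemma 2(d) gives $I_{jl}=x_n(\pi\sqrt N)^{-1}(\cos((j-l)\pi/2)+o(1))$, as required.

Let $c<\infty$. By (3), multiplication by $x/(2\sqrt N)$ sends $H_{N-j}$ to a combination of $H_{N-j+1}$ and $H_{N-j-1}$ whose coefficients tend to $1/2$. For any finite real linear combination and each integer $k\ge0$, it follows that

$$\int\Big(\frac x{2\sqrt N}\Big)^k\Big(\sum_ja_jH_{N-j}\Big)^2\varphi\to\frac1\pi\int_0^\pi\cos^ku\,\Big|\sum_ja_j\mathrm e^{\mathrm iju}\Big|^2\mathrm du.$$

The limits are the moments of an atomless measure on $[-1,1]$, so the corresponding measures converge weakly. Since $x_n/(2\sqrt N)\to(2c)^{-1/2}$, polarization shows that $I_{jl}$ tends to the right-hand side of (19). This holds for all fixed integers $j,l$. ∎

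*Remark 1.* In theorem 2(i) both limits are multiples of $Y_1^2+\rho^2Y_2^2$. This is the analogue of (1), and it rests on the same equidistribution of phases as the proofs of van Es & Uh (2005) and Holzmann & Boysen (2006). It covers all compactly supported $f$, and assumption 1 with $s<1$.

In theorem 2(ii) the $W_j$ are i.i.d. standard normal exactly when $c\le1/2$. For larger finite $c$ their variance drops to $(2/\pi)\arcsin((2c)^{-1/2})$, although $\sqrt n\,\bar H_k$ has variance one for all $k\ge1$. We do not treat the boundary case $s=1$ for general $f$.

## 3. Consequences for smoothing and testing

We first compare the error with its mean. Write $\mathrm{MISE}=E\,\mathrm{ISE}$, with the weighted norm of (6). Let $\hat f_N^-$ be the estimator (4) computed after deleting the observation of largest modulus. The idea that removing extreme terms improves sums of heavy-tailed variables is classical (cf. Mori, 1976).

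**Theorem 3**

*Let assumption 1 hold with $s>1$.*

*(i) If $N/\log n\to c\in(c_1,\infty)$, then $T_n/ET_n=O_P(n^{-\delta})$ for some $\delta>0$.*

*(ii) Suppose that $\int f^2/\varphi<\infty$, that $\sum_{k>N}\theta_k^2=\eta^{N+o(N)}$ for some $0<\eta<1$, and that*

$$c^*:=\Big(\log\frac{2s^2-1}{\rho^2\eta}\Big)^{-1}>c_1.\tag{20}$$

*Let $N^*$ minimize $\mathrm{MISE}(\hat f_N)$. Then $N^*\sim c^*\log n$, and there are $c'>c^*$ and $\delta>0$ such that, for $N'=\lfloor c'\log n\rfloor$,*

$$\frac{\mathrm{ISE}(\hat f_{N'})}{\mathrm{ISE}(\hat f_{N^*})}=O_P(n^{-\delta}),\qquad\frac{\mathrm{MISE}(\hat f^-_{N'})}{\min_N\mathrm{MISE}(\hat f_N)}=O(n^{-\delta}).$$

For example, let $f$ be the $N(0,1+\eta)$ density with $0<\eta<1$. Its odd coefficients vanish, $\theta_{2k}^2=\eta^{2k}\binom{2k}k4^{-k}$, and $s^2=1+b$ with $b=\rho^2\eta$. Condition (20) becomes

$$\log(2+1/b)-1-1/(1+2b)<0.$$

The left-hand side decreases in $b$ and is negative at $b=0.35$. Thus part (ii) applies to exactly normal data whenever $\rho^2\eta\ge0.35$.

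*Proof of theorem 3.* Substitute $t=(1+w)^2/(2w)$ with $0<w\le1$. Then $2\gamma(t)=2w/(1+w)$ and $\int_0^t2\gamma=1+w-\log w$. At $t^*$ we have $w=1/(2s^2-1)$ and $t^*/s^2=1+w$. Therefore $\Lambda(t^*)=\log(2s^2-1)$.

By lemma 2(a),

$$\rho^2\big(Er(X)^2-(Er(X))^2\big)\le n\rho^{2N}ET_n\le CEr(X)^2.$$

Since $Er(X)$ is bounded, (17) yields

$$ET_n=n^{-1}\big((2s^2-1)/\rho^2\big)^{N+o(N)}.\tag{21}$$

Now let $N\sim c\log n$ with $c>c_1$. By (16) and (18), $T_n=O_P(v_n)$, where $v_n=n^{-2}\rho^{-2N}r(x_n)^2$. By (13) and (17),

$$v_n=n^{\lambda(c)+o(1)},\qquad\lambda(c)=-1+c\big(\log\rho^{-2}+\Lambda(s^2/c)\big).\tag{22}$$

Since $\Lambda(s^2/c)<\Lambda(t^*)$, this proves (i).

We next show that, for the same sequences $N$,

$$\mathrm{MISE}(\hat f_N^-)\le Cv_n+\sum_{k>N}\theta_k^2.\tag{23}$$

Let $i^*$ be the deleted index and put $r_i=r(X_i)1\{|X_i|>x_n\}$. Compare

$$\sum_{i\ne i^*}H_{N-j}(X_i)-(n-1)EH_{N-j}(X)$$

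with the centred sum of all $n$ variables $H_{N-j}(X_i)1\{|X_i|\le x_n\}$. By (18), the latter has second moment at most $C(1+j)^2r(x_n)^2$. By lemma 2(a) and (15), the two differ by at most $(1+3j)(Cr(x_n)+\sum_{i\ne i^*}r_i)$.

Further, $P(i^*\ne1\mid V=y)\le nP(V>y)$. Using lemma 2(e) and (13)–(15), we obtain for small $\varepsilon>0$

$$E\Big(\sum_{i\ne i^*}r_i\Big)^2\le(nEr_1)^2+nE[r_1^2;i^*\ne1]\le Cr(x_n)^2\Big(1+\int_0^\infty\mathrm e^{(1-2/s^2+4\varepsilon)u}\,\mathrm du\Big).$$

The integral is finite because $s^2<2$. Summing over $j$ with weights $\rho^{2j-2N}/(n-1)^2$ proves (23).

For (ii), put $\tau=c^*\log(1/\eta)$. At $N=\lfloor c^*\log n\rfloor$, both (21) and the squared bias are $n^{-\tau+o(1)}$. At $N^*$ neither term can be of larger order, and this forces $N^*\sim c^*\log n$. The squared bias alone then bounds $\mathrm{ISE}(\hat f_{N^*})$ and its mean from below by $n^{-\tau+o(1)}$.

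By (20), $\Lambda(s^2/c^*)<\Lambda(t^*)$, which means that $\lambda(c^*)<-\tau$. By continuity, $\lambda(c')<-\tau$ for some $c'>c^*$. The squared bias at $N'$ is $n^{-\tau c'/c^*+o(1)}$. Both claims now follow from (22) and (23). ∎

*Remark 2.* Since $\gamma\le1/2$, we have $\lambda(c)\le s^2-2+c\log\rho^{-2}$. For given $s$ and finite $c>c_1$, this is negative when $\rho$ is close to one. Thus each case of theorem 1(ii) occurs for consistent estimators.

We turn to testing. For $\rho=1$ and standard normal data, $nT_n$ is Neyman's smooth statistic

$$Q_n=n\sum_{k=1}^N\bar H_k^2,$$

which is usually referred to the $\chi_N^2$ distribution (cf. Bontemps & Meddahi, 2005, for Hermite tests of normality). The next result determines exactly when this is justified. Let

$$G(t)=\frac2\pi\int_{-t}^t\sqrt{(1-u^2)_+}\,\mathrm du,\qquad d_n=N\,G\Big(\sqrt{\frac{\log n}{2N}}\Big).$$

**Theorem 4**

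*Let the $X_i$ be i.i.d. standard normal and let $N\to\infty$. If $N=O(\log n)$, then*

$$\frac{Q_n-d_n}{\sqrt{2d_n}}\xrightarrow{\mathcal L}N(0,1).\tag{24}$$

*For arbitrary $N\to\infty$, we have $\sup_t|P(Q_n\le t)-P(\chi_N^2\le t)|\to0$ if and only if*

$$\big(N-\tfrac12\log n\big)_+=o\big((\log n)^{2/3}\big).\tag{25}$$

*Proof of theorem 4.* Let $\mathbf H=(H_1,\dots,H_N)^\top$. Integrating the second identity in (12) and applying the Cauchy–Schwarz inequality gives $|\mathbf H|^2\varphi\le\sqrt{N+1}$. Put

$$\mathbf A_i=\mathbf H(X_i)1\{|X_i|\le x_n\},\qquad\mu=E\mathbf A_1,\qquad\Sigma=E\mathbf A_1\mathbf A_1^\top,\qquad\Delta=\sqrt N/x_n.$$

Then $0\le\Sigma\le\mathrm{Id}$. Since $\varphi(x_n)\sim x_n/(2n)$, the bound on $|\mathbf H|$ yields

$$|\mathbf A_1|^2\le Cn\Delta,\qquad E|\mathbf A_1|^4\le Cn\Delta^2,\qquad\sqrt n\,E[|\mathbf H(X)|;|X|>x_n]\le C\sqrt\Delta.\tag{26}$$

As $E\mathbf H(X)=0$, we also have $n|\mu|^2\le C\Delta$.

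Write $Q_n=|\mathbf S+\mathbf E|^2$, where $\mathbf S=n^{-1/2}\sum_i\mathbf A_i$ and $\mathbf E=n^{-1/2}\sum_i(\mathbf H(X_i)-\mathbf A_i)$. Then $|\mathbf E|^2=O_P(\Delta)$ and $E|\mathbf S|^2\le2x_n\sqrt{N+1}+C\Delta$. If $N/\log n\to\infty$, it follows that $Q_n=o_P(N)$, so the chi-squared approximation and (25) both fail. Arguing along subsequences, we may therefore assume that $N=O(\log n)$. Then $\Delta=O(1)$, and $d_n$ is of exact order $N$.

Condition on the indices and values of the observations outside $[-x_n,x_n]$. The others are then i.i.d., with the law of $X$ given $|X|\le x_n$. The conditional second moment of $\mathbf E^\top\mathbf S$ is consequently at most $C|\mathbf E|^2(1+n|\mu|^2)$. Also, $\sqrt n\,\mu^\top\mathbf S$ has mean $n|\mu|^2$ and variance at most $n|\mu|^2$. Thus $Q_n=|\mathbf S-\sqrt n\mu|^2+O_P(1)$.

By (26), the diagonal terms of this square sum to $\operatorname{tr}\Sigma+O_P(1)$. Hence

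$$Q_n=\operatorname{tr}\Sigma+\sum_{i<l}D_{il}+O_P(1),\qquad D_{il}=\frac2n(\mathbf A_i-\mu)^\top(\mathbf A_l-\mu).\tag{27}$$

The function $K_k\varphi/k$ is the mean eigenvalue density of the Gaussian unitary ensemble. Götze & Tikhomirov (2005) proved that its Kolmogorov distance from the semicircle law on $[-2\sqrt k,2\sqrt k]$ is $O(1/k)$. Since $G$ is Lipschitz and $x_n=\sqrt{2\log n}+o(1)$,

$$\operatorname{tr}\Sigma=NG\big(x_n/(2\sqrt N)\big)+O(1)=d_n+o(\sqrt N).$$

We claim that $\operatorname{tr}\Sigma^2=\operatorname{tr}\Sigma+o(N)$. Let $k\to\infty$ and $N-k\to\infty$, and pass to a subsequence on which $k/\log n$ converges. By the proof of theorem 2(ii), the entries $\Sigma_{k,k+j}$, $j\in\mathbb Z$, converge to the Fourier coefficients of an indicator function. By Parseval's identity, the squares of these coefficients sum to the zeroth coefficient. Since $(\Sigma-\Sigma^2)_{kk}\ge0$, Fatou's lemma gives $(\Sigma-\Sigma^2)_{kk}\to0$. This convergence is therefore uniform over $\sqrt N\le k\le N-\sqrt N$, which proves the claim.

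Put $\Sigma_0=\Sigma-\mu\mu^\top$. The degenerate U-statistic in (27) has variance $2(1-1/n)\operatorname{tr}\Sigma_0^2\sim2d_n$. By de Jong (1987, proposition 3.2), it is asymptotically normal provided that

$$n^2ED_{12}^4,\qquad n^3ED_{12}^2D_{13}^2,\qquad n^4ED_{12}D_{23}D_{34}D_{41}$$

are of smaller order than its squared variance. By (26), $|D_{12}|\le C$ and $E(D_{12}^2\mid X_1)\le C/n$, so the first two quantities are $O(N)$. The third equals $16\operatorname{tr}\Sigma_0^4\le16N$. This proves (24).

The chi-squared approximation holds if and only if $(Q_n-N)/\sqrt{2N}$ is asymptotically standard normal. By (24), this is equivalent to $N-d_n=o(\sqrt N)$. Since $1-G(t)$ lies between constant multiples of $(1-t)_+^{3/2}$, the difference $N-d_n$ is of exact order $N^{-1/2}(N-\frac12\log n)_+^{3/2}$. This gives (25). ∎

*Remark 3.* As $t\uparrow1$, we have $1-G(t)\sim\frac{8\sqrt2}{3\pi}(1-t)^{3/2}$. In the critical window $N=\frac12\log n+(u+o(1))(\log n)^{2/3}$ with $u>0$, (24) therefore gives

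$$\frac{Q_n-N}{\sqrt{2N}}\xrightarrow{\mathcal L}N\Big(-\frac{4\sqrt2}{3\pi}u^{3/2},\,1\Big).$$

Beyond this window, the size of the test with upper $\chi_N^2$ critical values tends to zero.
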